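\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ts}{\theta^*}
\DeclareMathOperator{\hel}{hel}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{\LARGE\bf Belief Samples Are a Universal Protocol for Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents who receive conditionally independent private signals about one of $m$ states and who communicate only by announcing, in each round, one sample from their beliefs. Such agents are known to be able to learn in the limit. A limit does not tell us whether samples save communication, which is the reason for using them. We prove that when beliefs are Bayesian, exchanging samples competes with every other way of communicating. Suppose that some interactive protocol of $C$ bits, designed for the signal structure and the decision problem at hand, achieves a certain payoff. If samples are public, then after $T$ rounds every agent achieves that payoff up to $34\sqrt{(C+\ln m)/T}$. This holds simultaneously for all protocols and all decision problems with payoffs in $[0,1]$, and for any number of agents. The dependence on $C$ and $T$ is optimal. On an arbitrary strongly connected directed network, every agent acquires the information of any fusion center with a delay that is linear in the length of the center's messages and polylogarithmic in $m$. She acquires the information of any interactive protocol with overhead $m^{o(1)}$, for a fixed population and accuracy. The proofs rest on a symmetry: the private data have the same law when the state is $\theta$ and everyone announces $\theta'$ as when the state is $\theta'$ and everyone announces $\theta$.
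\end{abstract}

\section{Introduction and related work}

When the evidence about an unknown state is scattered over a population, what the population learns depends on what its members can tell each other. The standard models of non-Bayesian learning, from DeGroot \cite{degroot} to \cite{jmst,mtj}, let each agent report her entire belief in every round. With $m$ possible states, such a report consists of $m$ numbers. This is out of reach when the state is a ranking, a text, or a long list of attributes. A sample from the belief takes only $\log_2 m$ bits.

Salhab, Ajorlou, and Jadbabaie \cite{salhab} asked whether samples can take the place of beliefs, and showed that the sampled version of the linear rule of \cite{jmst} can fail. JafariNodeh, Ajorlou, and Jadbabaie \cite{source} gave a rule that succeeds. It pools a private Bayesian belief geometrically with the empirical frequencies of the neighbors' samples, and it learns almost surely on strongly connected networks whenever the agents can collectively distinguish the states. Deshpande, Mossel, and Sohn \cite{dms} studied Bayesian agents who receive one signal each and then exchange posterior samples on a connected graph. They proved that all beliefs converge to the posterior given all the signals. Sampled messages were used earlier for learning empirical distributions in \cite{sarwate}.

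The learning theorems of \cite{source,dms} concern the limit, and given unlimited time a listener can reconstruct a belief from its samples. They therefore leave open whether anything has been saved. Indeed, under the rule of \cite{source} an uninformed agent needs order $m$ rounds to learn (Section~\ref{sec:discussion}). Nor can we ask that samples always match full beliefs quickly, since there are signal structures for which any scheme needs order $m$ bits to do so (Remark~\ref{rem:hard}). The question that remains is the following.
\begin{quote}
\emph{Whenever there is some cheap way for the agents to communicate what they know, do belief samples work nearly as well?}
\end{quote}

In this paper we answer this question for agents who sample from their Bayesian posteriors. The competitor may choose its messages freely, use many rounds of interaction, and be tailored to a particular decision. The sampling agents do not know which competitor they face. We prove three results.
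\begin{enumerate}
\item If samples are public, then $O((C+\ln m)/\varepsilon^2)$ rounds match any $C$-bit protocol, up to $\varepsilon$, in every decision problem (Theorem~\ref{thm:public}). The constant is absolute, and the dependence on $C$ and $\varepsilon$ is optimal (Proposition~\ref{prop:tight}).
\item On any strongly connected directed network of $n$ agents, $(b+1)\,\mathrm{poly}(n,\ln m,1/\varepsilon)$ rounds give every agent as much information, up to $\varepsilon$, as a fusion center that receives $b$ bits from each agent (Theorem~\ref{thm:fusion}). For the signals of \cite{source}, the agents trail an observer of all the data by a delay that is logarithmic in time, uniformly over the likelihoods (Corollary~\ref{cor:iid}).
\item On any such network, every agent acquires the information of any interactive protocol with overhead $m^{o(1)}$, for fixed $n$ and $\varepsilon$ (Theorem~\ref{thm:network}).
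\end{enumerate}

Two other lines of work are related. Aaronson \cite{aaronson} showed that Bayesian agents can quickly agree on a scalar expectation. Such agreement implies accuracy when signals are substitutes \cite{fnw,ks}. Those results compare the agents with an observer of all the data, a benchmark that is in general unattainable with little communication when the whole of a large state matters. The design of efficient protocols for a given communication game, and its relation to agreement, is studied in \cite{bedaywi}. Here a single process serves all decision problems. The second line studies the exponential rate at which agents who observe each other's actions stop making mistakes \cite{harel,huang,brandl,liu}. We study the time needed to reach a given accuracy, so our results do not conflict with the barriers proved there.

Several of our tools are borrowed. The conditional information cost of a protocol, and the use of Hellinger distance with the product form of transcripts, come from \cite{bjks}. Lemma~\ref{lem:hybrid} is an inequality of Jayram \cite{jayram}, which was applied to distributed estimation in \cite{bgmnw}. Charging progress to a bounded potential is the method of \cite{aaronson,ks} and, for posterior sampling, of \cite{russo}. Lemma~\ref{lem:catchup} builds on the argument of Mossel, Sly, and Tamuz that agreement implies aggregation because log-likelihoods add; see \cite{mt,dms}. The potential in Lemma~\ref{lem:agree} is a regularized maximum entropy functional as in \cite{dudik}. The main new ingredient is the symmetry in Lemma~\ref{lem:round}, which connects belief samples to arbitrary interactive protocols.

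\section{Mathematical model}

There are $n\ge2$ agents, indexed by $[n]$. The true state $\ts$ is drawn from a prior with full support on a finite set $\Theta$ of size $m\ge2$. Information is measured in nats, and we put $d:=1+\ln m$.

In round $t=1,2,\dots$, agent $i$ receives a signal $\omega_{it}$ from a finite set $S_{it}$. We write $\omega_i^t=(\omega_{i1},\dots,\omega_{it})$ and
\[
l_i(y|\theta):=\Prob(\omega_i^t=y\mid\ts=\theta).
\]
We assume that these likelihoods are positive and that the signal sequences of different agents are independent given $\ts$. The signals of one agent may have any dependence over time. None of our bounds depends on how small the likelihoods are.

The agents are the nodes of a strongly connected directed graph, and agent $i$ observes the agents in $\mathcal N_i$. In round $t$ she announces a state $c_{it}\in\Theta$. Let $c_i^t=(c_{i1},\dots,c_{it})$ and $c_t=(c_{1t},\dots,c_{nt})$. At the time of the announcements of round $t$, the history of the network, the part of it seen by agent $i$, and all the information of agent $i$ are
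\[
h_t:=(c_j^{t-1})_{j\in[n]},\qquad
G_{it}:=(c_j^{t-1})_{j\in\mathcal N_i\cup\{i\}},\qquad
F_{it}:=(\omega_i^t,G_{it}).
\]
Each agent announces a sample from her posterior, drawn with fresh private randomness:
\begin{equation}\label{eq:rule}
\mu_{it}(\theta):=\Prob(\ts=\theta\mid F_{it}),\qquad c_{it}\sim\mu_{it}.
\end{equation}

We next describe the competitor. Fix $k\ge1$, and let $X_i:=\omega_i^k$ and $X:=(X_1,\dots,X_n)$.

\begin{definition}
In a \emph{protocol} on the first $k$ signals, the agents write messages on a public board. The contents of the board determine who writes next and when to stop. A message of agent $j$ is a possibly randomized function of $X_j$ and the board. The final contents, the \emph{transcript} $\Pi$, take finitely many values. The \emph{cost} of the protocol is
\[
C:=I(X;\Pi\mid\ts).
\]
\end{definition}

A protocol that writes at most $b$ bits has $C\le b\ln2$. Shared random coins can be written on the board at no cost. The protocol is only a benchmark and is never shown to the agents who follow \eqref{eq:rule}. Formally, $\Pi$ is independent of the state, the signals, and the samples, given $X$. Grouping the probabilities of the messages by their writers gives functions $g_j\ge0$ with
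\begin{equation}\label{eq:rect}
\Prob(\Pi=z\mid X=x)=\prod_{j}g_j(x_j,z).
\end{equation}
By the chain rule and data processing,
\begin{equation}\label{eq:budget}
\sum_{t\ge k}I(c_t;\Pi\mid\ts,h_t)\le C .
\end{equation}

\begin{definition}
A \emph{decision problem} is a payoff function $u:\mathcal A\times\Theta\to[0,1]$ with $\mathcal A$ finite. The \emph{value} of an observation $Y$ is $V_u(Y):=\max_{a(\cdot)}\E\,u(a(Y),\ts)$.
\end{definition}

\section{Model discussion and preliminaries}\label{sec:discussion}

Our information structure contains the independent and identically distributed signals of \cite{source} and the finite case of the one-shot signals of \cite{dms}. It also allows agents to be uncertain about each other's likelihoods, because the first signal may include a private type that governs the later ones.

It is useful to compare \eqref{eq:rule} with the rule of \cite{source},
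\[
\mu_{it}(\theta)\propto\mu^P_{it}(\theta)^{a_{ii}}\prod_{j\in\mathcal N_i}\widehat\mu_{jt}(\theta)^{a_{ij}}.
\]
Here $\mu^P_{it}$ is the private posterior from a uniform prior, the weights add up to one, and $\widehat\mu_{jt}(\theta)$ is proportional to one plus the number of times $j$ has announced $\theta$. If the signals of agent $i$ are uninformative, any two entries of this belief are within a factor $t+1$ of each other. Hence $\mu_{it}(\ts)\le(t+1)/m$, however well informed her neighbors are. The rule \eqref{eq:rule} avoids this, but it requires knowledge of the model and can be hard to compute. Our results concern communication, and we make no claim about computation.

Both sampling and conditional independence matter. Take two states with prior $(2/3,1/3)$, and give each agent one binary signal of accuracy $0.6$. Agents who announce their most likely state repeat the first state forever, although one bit from each would nearly identify the state when $n$ is large. Next, let the state be the parity of two independent fair bits held by two agents. These signals are dependent given the state. Beliefs stay uniform under \eqref{eq:rule}, although two bits reveal the state.

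We use the squared Hellinger distance $\hel^2(P,Q):=1-\sum\sqrt{PQ}=\frac12\|\sqrt P-\sqrt Q\|_2^2$. It is convex in each argument, $\hel$ is a metric, and
\begin{equation}\label{eq:div}
\TV^2\le2\hel^2\le\KL,\qquad 2\TV^2\le\KL .
\end{equation}
We also use the following standard reverse inequality \cite{birge}:
\begin{equation}\label{eq:reverse}
P\le BQ\quad\Longrightarrow\quad\KL(P\|Q)\le(4+2\ln B)\hel^2(P,Q).
\end{equation}
The letter $K$ denotes an absolute constant, which may change between statements.

\begin{lemma}\label{lem:product}
On any network and in any round $t$:
\begin{enumerate}
\item[(i)] Given $(\ts,h_t)$, the pairs $(\omega_j^t,c_{jt})$, $j\in[n]$, are independent. The law of the $j$th pair depends on $h_t$ only through $G_{jt}$.
\item[(ii)] For each value of $G_{jt}$, there are positive functions $q_j$ and $Z_j$ such that $\mu_{jt}(\theta)=l_j(\omega_j^t|\theta)\,q_j(\theta)/Z_j(\omega_j^t)$.
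\item[(iii)] Writing $G_j$ for the part of a history $h$ seen by $j$, we have $\Prob(h_t=h\mid\ts=\theta)=\prod_jW_j(G_j|\theta)$, where $W_j>0$ and $\sum_h\prod_jW_j(G_j|\theta_j)=1$ for all $\theta_1,\dots,\theta_n\in\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w_j(y_j,G_j)$ be the product, over rounds before $t$, of the probabilities with which agent $j$ draws her recorded samples when her signals are $y_j$ and she sees $G_j$. By induction on $t$, all beliefs and all $w_j$ are positive. Multiplying the conditional probabilities in chronological order gives
\begin{equation}\label{eq:product}
\Prob\big((\omega_j^t)_j=y,\ h_t=h\mid\ts=\theta\big)=\prod_jl_j(y_j|\theta)\,w_j(y_j,G_j).
\end{equation}
This proves (i). For (ii), multiply \eqref{eq:product} by the prior and sum over everything that $j$ does not see. The result is $l_j(y_j|\theta)w_j(y_j,G_j)$ times a function of $\theta$ and $G_j$. For (iii), put $W_j(G_j|\theta):=\sum_{y_j}l_j(y_j|\theta)w_j(y_j,G_j)$. Then $\prod_jW_j(G_j|\theta_j)$ is the law of the history when the agents keep their rules and the signals of each $j$ are generated under $\theta_j$.
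\end{proof}

\section{Main Results}

We first show that a round of samples which reveals little about the state and the transcript certifies that the transcript has little left to say about the state. This settles the case of public samples. We then study how information travels through a general network, and finally combine the two arguments.

\subsection{The symmetry of unanimous announcements}

We need the following inequality of Jayram \cite{jayram}, whose proof we include.

\begin{lemma}\label{lem:hybrid}
Let $P$ be a distribution on a finite set. Let $\rho_1,\dots,\rho_n\ge0$ be functions such that $P^J:=P\prod_{j\in J}\rho_j$ is a distribution for every $J\subseteq[n]$. Then
\[
\hel^2(P,P^{[n]})\le4\sum_j\hel^2(P,P^{\{j\}}).
\]
\end{lemma}
\begin{proof}
Adding functions equal to $1$, we may assume that $n$ is a power of two. Put $\psi_J:=1-\prod_{j\in J}\sqrt{\rho_j}$ and $e_J:=\hel^2(P,P^J)$. Then $\E_P\psi_J=e_J$ and $\E_P\psi_J^2=2e_J$. For disjoint $J$ and $J'$,
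\[
e_{J\cup J'}=e_J+e_{J'}-\E_P\psi_J\psi_{J'}.
\]
Consider a partition of $[n]$ into $2^\ell\ge2$ blocks, and let $\Sigma$ be the sum of $e_J$ over its blocks. Since $\E_P(\sum_J\psi_J)^2\ge0$, the sum of $-\E_P\psi_J\psi_{J'}$ over unordered pairs of blocks is at most $\Sigma$. A uniformly random perfect matching of the blocks contains each pair with probability $1/(2^\ell-1)$. So we can merge the blocks in pairs and obtain a sum of at most $\Sigma/(1-2^{-\ell})$. Start from singletons and repeat. The claim follows from $\prod_{\ell\ge1}(1-2^{-\ell})\ge\frac12(1-\sum_{\ell\ge2}2^{-\ell})=\frac14$.
\end{proof}

Fix a round $t\ge k$ and a history $h$. Conditionally on $h_t=h$, let $I_h$ denote mutual information, and define
\begin{align*}
p(\theta)&:=\Prob(\ts=\theta\mid h),\\
P_\theta(z)&:=\Prob(\Pi=z\mid\ts=\theta,h),\\
r_j(\theta'|\theta)&:=\Prob(c_{jt}=\theta'\mid\ts=\theta,h).
\end{align*}
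For independent draws $\theta,\theta'$ from $p$, and for $B\ge1$, let
\[
\Delta(h):=\E\hel^2(P_\theta,P_{\theta'}),\qquad
\beta_B(h):=\Prob\big(p(\theta')>B\,r_j(\theta'|\theta)\text{ for some }j\big).
\]
The first quantity measures how much the transcript would tell about the state to someone who knows $h$. The second is the probability that a plausible state is one that some agent is unlikely to announce.

\begin{lemma}\label{lem:round}
On any network, for every $B\ge1$,
\[
\Delta(h)\le4\beta_B(h)+8B\,I_h(c_t;\Pi\mid\ts).
\]
\end{lemma}
\begin{proof}
All probabilities are conditional on $h_t=h$. Let $Q_{\theta\theta'}$ be the law of $\Pi$ given that $\ts=\theta$ and that \emph{every} agent announces $\theta'$ in round $t$. By \eqref{eq:product} and Lemma~\ref{lem:product}(ii), the signal sequences are independent under this conditioning, and $\omega_j^t$ has law proportional to
\[
y_j\ \longmapsto\ l_j(y_j|\theta)\,l_j(y_j|\theta')\,\frac{w_j(y_j,G_j)}{Z_j(y_j)} .
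\]
This expression is symmetric in $\theta$ and $\theta'$. The law of the signals determines the law of $\Pi$, so
\begin{equation}\label{eq:sym}
Q_{\theta\theta'}=Q_{\theta'\theta}.
\end{equation}
By the triangle inequality, $\hel^2(P_\theta,P_{\theta'})\le2\hel^2(P_\theta,Q_{\theta\theta'})+2\hel^2(P_{\theta'},Q_{\theta'\theta})$. Therefore
\begin{equation}\label{eq:tri}
\Delta(h)\le4\,\E\hel^2(P_\theta,Q_{\theta\theta'}).
\end{equation}

Unanimity may be extremely unlikely, so we pass to the announcements of single agents. Let $P^J_{\theta\theta'}$ be the law of $\Pi$ given that $\ts=\theta$ and $c_{jt}=\theta'$ for all $j\in J$. By \eqref{eq:rect} and Lemma~\ref{lem:product}(i), $P^J_{\theta\theta'}=P_\theta\prod_{j\in J}\rho_j$, where on the support of $P_\theta$
\[
\rho_j(z)=\frac{\E[g_j(X_j,z)\mid\ts=\theta,\ c_{jt}=\theta']}{\E[g_j(X_j,z)\mid\ts=\theta]} .
\]
Thus Lemma~\ref{lem:hybrid} applies, with $P^{[n]}_{\theta\theta'}=Q_{\theta\theta'}$. For the pairs counted by $\beta_B(h)$ we use $\hel^2\le1$. For the other pairs, $p(\theta')\le Br_j(\theta'|\theta)$ for every $j$. Using \eqref{eq:div},
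\begin{align*}
\E\hel^2(P_\theta,Q_{\theta\theta'})
&\le\beta_B(h)+4B\sum_j\sum_{\theta,\theta'}p(\theta)\,r_j(\theta'|\theta)\hel^2\big(P_\theta,P^{\{j\}}_{\theta\theta'}\big)\\
&\le\beta_B(h)+2B\sum_jI_h(c_{jt};\Pi\mid\ts).
\end{align*}
The $c_{jt}$ are independent given $\ts$, so the last sum is at most $I_h(c_t;\Pi\mid\ts)$. Substituting into \eqref{eq:tri} finishes the proof.
\end{proof}

\subsection{Public samples match every protocol}

In this subsection the network is complete, so that $G_{jt}=h_t$ for all $j$. We first bound $\beta_B$ with no dependence on the number of agents.

\begin{lemma}\label{lem:beta}
On the complete network, $\beta_{16}(h)\le144\,I_h(c_t;\ts)$.
\end{lemma}
\begin{proof}
Write $I:=I_h(c_t;\ts)$. Given $F_{jt}$, the variables $\ts$ and $c_{jt}$ are independent with the same law. Since $F_{jt}$ contains $h_t$, they are exchangeable given $h_t=h$. Hence $c_{jt}$ has law $p$, and
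\[
\sigma_j(\theta,\theta'):=\sqrt{r_j(\theta'|\theta)/p(\theta')}
\]
is symmetric in its arguments. Let $\theta_1,\dots,\theta_4$ be independent draws from $p$. By \eqref{eq:div},
\[
\E\big(1-\sigma_j(\theta_3,\theta_4)\big)^2=2\,\E\hel^2\big(r_j(\cdot|\theta_3),p\big)\le I_h(c_{jt};\ts)\le I.
\]
So, for each fixed $j$,
\begin{equation}\label{eq:single}
\Prob\big(\sigma_j(\theta_3,\theta_4)<\tfrac34\big)\le16I.
\end{equation}

Let $R_\theta:=\bigotimes_jr_j(\cdot|\theta)$ be the law of $c_t$ given $\ts=\theta$, and let $\overline R:=\sum_\theta p(\theta)R_\theta$. Put $e_j:=\hel^2(r_j(\cdot|\theta_1),r_j(\cdot|\theta_3))$. Given $\theta_1$ and $\theta_3$, the mean square of $\sigma_j(\theta_1,\theta_2)-\sigma_j(\theta_3,\theta_2)$ is $2e_j$. The conditional probability that one of these $n$ differences exceeds $\frac14$ in absolute value is thus at most
\[
32\min\Big(1,\sum_je_j\Big)\le64\Big(1-\prod_j(1-e_j)\Big)=64\hel^2(R_{\theta_1},R_{\theta_3}).
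\]
Now $\E\hel^2(R_{\theta_1},R_{\theta_3})$ is the total variance of the random vector $\sqrt{R_{\theta_1}}$. It is therefore at most $\E\|\sqrt{R_{\theta_1}}-\sqrt{\overline R}\|_2^2\le I$. We obtain
\begin{equation}\label{eq:change}
\Prob\Big(\max_j|\sigma_j(\theta_1,\theta_2)-\sigma_j(\theta_3,\theta_2)|>\tfrac14\Big)\le64I .
\end{equation}
By the symmetry of $\sigma_j$, the same bound holds for the change from $(\theta_3,\theta_2)$ to $(\theta_3,\theta_4)$.

Finally, $\beta_{16}(h)$ is the probability that $\sigma_j(\theta_1,\theta_2)<\frac14$ for some $j$. On this event let $j^*$ be the first such index. Either one of the two changes exceeds $\frac14$, or $\sigma_{j^*}(\theta_3,\theta_4)<\frac34$. Since $j^*$ depends only on $(\theta_1,\theta_2)$, we may apply \eqref{eq:single} to it. The total probability is at most $(64+64+16)I$.
\end{proof}

\begin{theorem}\label{thm:public}
Let the agents follow \eqref{eq:rule} on the complete network. For every protocol $\Pi$ of cost $C$ on the first $k$ signals, every decision problem $u$, every agent $i$, and every $T\ge1$,
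\[
V_u(F_{i,k+T})\ \ge\ V_u(X_i,\Pi)-34\sqrt{\frac{C+\ln m}{T}} .
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:round} and~\ref{lem:beta} give
\[
\E\Delta(h_t)\le576\,I(c_t;\ts\mid h_t)+128\,I(c_t;\Pi\mid\ts,h_t).
\]
We have $\sum_tI(c_t;\ts\mid h_t)\le\ln m$. Together with \eqref{eq:budget}, this shows that some $t\in\{k,\dots,k+T-1\}$ satisfies
\begin{equation}\label{eq:goodtime}
\E\Delta(h_t)\le576\,(C+\ln m)/T .
\end{equation}

Agent $i$ can now simulate the protocol on her own. She draws $\theta'\sim p$, and for each $j\ne i$ she draws fictitious data from the law of $X_j$ given $\ts=\theta'$ and $h_t$. She runs the protocol on these data and her real $X_i$, and obtains a transcript $\Pi'$. This uses only $F_{it}$ and fresh randomness.

Condition on $h_t=h$, on $\ts=\theta$, and on $\theta'$. Put
\[
f_\theta(z):=\E[g_i(X_i,z)\mid\theta,h],\qquad
\widetilde f_\theta(z):=\prod_{j\ne i}\E[g_j(X_j,z)\mid\theta,h],
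\]
so that $P_\theta=f_\theta\widetilde f_\theta$. The pair $(X_i,\Pi)$ has law $\Prob(x_i\mid\theta,h)\,g_i(x_i,z)\,\widetilde f_\theta(z)$. The law of $(X_i,\Pi')$ is the same with $\widetilde f_{\theta'}$ in place of $\widetilde f_\theta$. Their squared Hellinger distance is
\[
1-\sum_zf_\theta(z)\sqrt{\widetilde f_\theta(z)\widetilde f_{\theta'}(z)} .
\]
Given $h$, the states $\theta$ and $\theta'$ are independent draws from $p$. When averaging over them, we may therefore replace $f_\theta$ by $(f_\theta+f_{\theta'})/2$, which is at least $\sqrt{f_\theta f_{\theta'}}$. So the average is at most $\Delta(h)$.

By \eqref{eq:div} and Jensen's inequality, the laws of $(\ts,X_i,\Pi)$ and $(\ts,X_i,\Pi')$ are within $\sqrt{2\,\E\Delta(h_t)}$ in total variation. Applying the optimal decision rule for $(X_i,\Pi)$ to $(X_i,\Pi')$ loses at most this amount. Randomization does not increase the value of $F_{i,k+T}$, and $\sqrt{1152}<34$, so \eqref{eq:goodtime} proves the theorem.
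\end{proof}

For example, suppose that some protocol of cost $C$ names the state with error probability $\delta$. A posterior sample errs at most twice as often as the best guess, so
\[
\Prob(c_{i,k+T}\ne\ts)\le2\delta+68\sqrt{(C+\ln m)/T}.
\]
The next result shows that the dependence on $C$ and $T$ in Theorem~\ref{thm:public} cannot be improved.

\begin{proposition}\label{prop:tight}
For all integers $T\ge b\ge1$, there are a two-agent signal structure with $m=2b$, a $b$-bit protocol on the first signals, and a decision problem $u$ such that
\[
V_u(F_{2,1+T})\le V_u(X_2,\Pi)-\frac1{16}\sqrt{\frac{C+\ln m}{T}} .
\]
\end{proposition}
\begin{proof}
Let $\ts=(a,v)$ be uniform on $[b]\times\{0,1\}$, and let $\gamma:=\sqrt{b/(8T)}$. Agent 1 receives a string $x\in\{0,1\}^b$, whose likelihood is $2^{-b}(1+\gamma)$ if $x_a=v$ and $2^{-b}(1-\gamma)$ otherwise. All other signals are constant. Thus $x$ is uniform, and given $x$ the index $a$ is uniform and $v=x_a$ with probability $(1+\gamma)/2$. The decision is a string $\hat x\in\{0,1\}^b$, with payoff $\mathbf 1\{\hat x_a=v\}$. The protocol that writes $x$ has value $(1+\gamma)/2$.

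Let $Y$ be any observation that is independent of $\ts$ given $x$. By Pinsker's inequality and the independence of the bits of $x$, every rule $\hat x(Y)$ has expected payoff
\begin{equation}\label{eq:index}
\frac12+\frac\gamma{2b}\sum_{\ell=1}^b\big(2\Prob(\hat x_\ell=x_\ell)-1\big)
\le\frac12+\frac\gamma{2b}\sum_{\ell=1}^b\sqrt{2I(x_\ell;Y)}
\le\frac12+\frac\gamma2\sqrt{\frac{2I(x;Y)}b}.
\end{equation}
Agent 1 learns nothing from agent 2. Given $x$, her samples are therefore independent draws from a distribution with entries $(1\pm\gamma)/m$, whose divergence from the uniform distribution is at most $\gamma^2$. Hence $I(x;F_{2,1+T})\le T\gamma^2=b/8$, and \eqref{eq:index} gives $V_u(F_{2,1+T})\le\frac12+\frac\gamma4$. The gap is at least $\gamma/4$, and $C+\ln m\le2b$.
\end{proof}

\begin{remark}\label{rem:hard}
By \eqref{eq:index}, any protocol needs $\Omega(m)$ bits in this example to obtain half of the advantage that comes from hearing the full belief of agent 1. So no scheme matches full beliefs with $o(m)$ bits on all signal structures.
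\end{remark}

\begin{remark}
If agents may repeat samples that they have heard, one per round, then any strongly connected network can deliver $n$ samples to everyone in $n^2$ rounds. Theorem~\ref{thm:public} then extends to all such networks, with a factor $O(n^2)$ in time. In what follows we allow no such relaying.
\end{remark}

\subsection{The spread of information in a network}

We return to an arbitrary strongly connected network. A few samples cannot convey a belief in total variation. They can, however, convey the expectations of exponentially many given functions. Let
\[
\kappa_{it}(\theta):=\Prob(\ts=\theta\mid c_i^{t-1})
\]
be the belief of an outsider who hears only agent $i$.

\begin{lemma}\label{lem:agree}
Let $\mathcal Z$ be a nonempty set of at most $N$ functions $\Theta\to[0,1]$, and put $\|\nu\|:=\max_{f\in\mathcal Z}|\sum_\theta\nu(\theta)f(\theta)|$. For every $s\ge1$ and $\delta\in(0,1)$, there is a round $t$ with $s\le t\le s+(nd/\delta)^K\ln(2N)$ such that
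\[
\E\|\kappa_{it}-\mu_{jt}\|\le\delta\qquad\text{for all }i,j\in[n].
\]
\end{lemma}
\begin{proof}
Note that $\|\mu-\nu\|\le\TV(\mu,\nu)$ for distributions $\mu$ and $\nu$. Set
\[
\lambda:=\frac{6nd}\delta,\qquad
\alpha:=\frac{\delta^2}{9n^3\lambda},\qquad
\tau:=\Big\lceil\frac{2\ln(2N)}{\alpha^2}\Big\rceil .
\]

\emph{Step 1: a window in which beliefs barely move.}
The quantity $\sum_jI(\ts;F_{jt})$ is nondecreasing in $t$ and lies in $[0,nd]$. Among $\lceil2nd/\alpha^2\rceil$ consecutive windows of length $\tau$ starting at $s$, there is thus a window $[t-\tau,t]$ on which it increases by at most $\alpha^2/2$. This $t$ is in the stated range. For $t'$ in the window,
\[
\E\KL(\mu_{jt}\|\mu_{jt'})=I(\ts;F_{jt})-I(\ts;F_{jt'})\le\alpha^2/2,
\]
so $\E\|\mu_{jt}-\mu_{jt'}\|\le\alpha/2$ by \eqref{eq:div}.

Let $\widehat\mu_j$ be the empirical distribution of the samples $c_{jt'}$ with $t-\tau\le t'<t$. For each $f\in\mathcal Z$, the variables $f(c_{jt'})-\sum_\theta\mu_{jt'}(\theta)f(\theta)$ are martingale differences, each confined to an interval of length one given the past. Hoeffding's lemma and the maximal inequality for $2N$ sub-Gaussian variables give
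\[
\E\Big\|\widehat\mu_j-\frac1\tau\sum_{t'=t-\tau}^{t-1}\mu_{jt'}\Big\|\le\sqrt{\frac{\ln(2N)}{2\tau}}\le\frac\alpha2 .
\]
Hence $\E\|\widehat\mu_j-\mu_{jt}\|\le\alpha$. Now $\widehat\mu_j$ is a function of $c_j^{t-1}$, and $\kappa_{jt}=\E[\mu_{jt}\mid c_j^{t-1}]$. Jensen's inequality gives $\E\|\widehat\mu_j-\kappa_{jt}\|\le\alpha$, and so
\begin{equation}\label{eq:own}
\E\|\kappa_{jt}-\mu_{jt}\|\le2\alpha\qquad\text{for all }j.
\end{equation}

\emph{Step 2: a potential adapted to $\mathcal Z$.}
For a distribution $\mu$ on $\Theta$, define
\[
\Phi(\mu):=\min_\nu\big\{\ln m-H(\nu)+\lambda\|\nu-\mu\|\big\},
\]
where $\nu$ ranges over distributions and $H$ is entropy. The function $\Phi$ is convex, is $\lambda$-Lipschitz for $\|\cdot\|$, and takes values in $[0,d]$. In particular, the minimizer satisfies $\|\nu-\mu\|\le d/\lambda$.

Let $\mu$ be a random distribution with minimizer $\nu$, and let $\overline\mu$ and $\overline\nu$ be their conditional expectations given some observation. Using $\overline\nu$ as a candidate for $\Phi(\overline\mu)$, and then \eqref{eq:div}, we get
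\[
\E\Phi(\mu)-\E\Phi(\overline\mu)\ge\E[H(\overline\nu)-H(\nu)]=\E\KL(\nu\|\overline\nu)\ge2\big(\E\|\nu-\overline\nu\|\big)^2 .
\]
Since also $\|\overline\nu-\overline\mu\|\le d/\lambda$, it follows that
\begin{equation}\label{eq:gap}
\E\|\mu-\overline\mu\|\le\sqrt{\tfrac12\big(\E\Phi(\mu)-\E\Phi(\overline\mu)\big)}+2d/\lambda .
\end{equation}

\emph{Step 3: going around a cycle.}
Put $\phi_i:=\E\Phi(\mu_{it})$. If $j\in\mathcal N_i$, then $\kappa_{jt}=\E[\mu_{it}\mid c_j^{t-1}]$. Convexity and \eqref{eq:own} give
\[
\phi_i\ge\E\Phi(\kappa_{jt})\ge\phi_j-2\lambda\alpha .
\]
By strong connectivity, $j$ observes $i$ through a chain of at most $n-1$ links. Applying the same inequality along the chain gives $\phi_j\ge\phi_i-2\lambda\alpha(n-1)$. Hence $\phi_i-\E\Phi(\kappa_{jt})\le2\lambda\alpha n$. By \eqref{eq:gap} and \eqref{eq:own},
\[
\E\|\mu_{it}-\mu_{jt}\|\le\sqrt{\lambda\alpha n}+2d/\lambda+2\alpha\le\delta/n\qquad(j\in\mathcal N_i).
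\]
Any two agents are joined by at most $n-1$ links. One more use of \eqref{eq:own}, with $2\alpha\le\delta/n$, finishes the proof.
\end{proof}

We now take the functions in $\mathcal Z$ to be truncated log-likelihoods. Agreement on these is enough to transfer information.

\begin{definition}
A function $M$ of finitely many signals and samples is a \emph{record of size $b$ at time $s$} if the following hold. Each value $z$ of $M$ determines a view $z_j$ for each agent $j$. The resulting variable $M_j$ is a function of $F_{js}$ and takes at most $e^b$ values. Finally, there are positive functions $W_j$ such that, for all $\theta,\theta_1,\dots,\theta_n\in\Theta$,
\[
\Prob(M=z\mid\ts=\theta)=\prod_jW_j(z_j|\theta),\qquad\sum_z\prod_jW_j(z_j|\theta_j)=1 .
\]
\end{definition}

\begin{lemma}\label{lem:catchup}
Let $M$ be a record of size $b$ at time $s$, and let $\varepsilon\in(0,1)$. For every agent $i$ and every $t\ge s+(b+1)(nd/\varepsilon)^K$,
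\[
I(\ts;c_i^{t-1})\ge I(\ts;M)-\varepsilon .
\]
\end{lemma}
\begin{proof}
Put $\eta:=\varepsilon/(2n)$ and $\overline W_j(z_j):=\frac1m\sum_\theta W_j(z_j|\theta)$. Consider the at most $ne^b$ functions
\[
f_{j,z_j}(\theta):=\ln\big(\eta+W_j(z_j|\theta)/\overline W_j(z_j)\big).
\]
They take values in $[\ln\eta,\ln(\eta+m)]$, an interval of length $R:=\ln(1+m/\eta)=O(nd/\varepsilon)$. Rescale them to $[0,1]$ and apply Lemma~\ref{lem:agree} with $\delta:=\varepsilon/(2nR)$. Since $I(\ts;c_i^{t-1})$ is nondecreasing, it suffices to treat the round $t\ge s$ given by that lemma.

Draw $\vartheta\sim\kappa_{it}$ with fresh randomness. Agent $j$ knows $M_j$, so
\begin{align}
\E f_{j,M_j}(\vartheta)&=\E\sum_\theta\kappa_{it}(\theta)f_{j,M_j}(\theta)\notag\\
&\ge\E\sum_\theta\mu_{jt}(\theta)f_{j,M_j}(\theta)-R\delta=\E f_{j,M_j}(\ts)-R\delta .\label{eq:tests}
\end{align}
Define
\[
\widetilde W(z|\theta):=\prod_j\big(W_j(z_j|\theta)+\eta\overline W_j(z_j)\big).
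\]
Expanding the product shows that $\sum_z\widetilde W(z|\theta)=(1+\eta)^n$. Moreover, $\widetilde W(z|\theta)\ge\Prob(M=z\mid\ts=\theta)$, and $\ln\widetilde W(z|\theta)-\sum_jf_{j,z_j}(\theta)$ does not depend on $\theta$. Gibbs' inequality and \eqref{eq:tests} therefore give
\begin{align*}
H(M\mid\vartheta)&\le-\E\ln\widetilde W(M|\vartheta)+n\eta\\
&\le-\E\ln\widetilde W(M|\ts)+nR\delta+n\eta\le H(M\mid\ts)+\varepsilon .
\end{align*}
Finally, $\vartheta$ is independent of $M$ given $c_i^{t-1}$, and $(\vartheta,c_i^{t-1})$ has the same law as $(\ts,c_i^{t-1})$. Thus
\[
I(\ts;M)-\varepsilon\le I(\vartheta;M)\le I(\vartheta;c_i^{t-1})=I(\ts;c_i^{t-1}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:fusion}
Let the agents follow \eqref{eq:rule} on a strongly connected network. For each $j$, let $M_j$ be any function of $X_j=\omega_j^k$ with at most $e^b$ values. For every $\varepsilon\in(0,1)$, every agent $i$, and every $t\ge k+(b+1)(nd/\varepsilon)^K$,
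\[
I(\ts;F_{it})\ge I(\ts;M_1,\dots,M_n)-\varepsilon .
\]
\end{theorem}
\begin{proof}
The tuple $(M_1,\dots,M_n)$ is a record of size $b$ at time $k$, with $W_j(z_j|\theta)=\Prob(M_j=z_j\mid\ts=\theta)$. Apply Lemma~\ref{lem:catchup}, and recall that $F_{it}$ contains $c_i^{t-1}$.
\end{proof}

\begin{corollary}\label{cor:iid}
Suppose that, given the state, each agent's signals are independent and identically distributed over time and take at most $\overline S$ values. Whatever the likelihoods are,
\[
H(\ts\mid F_{it})\le H(\ts\mid\omega_1^k,\dots,\omega_n^k)+\varepsilon
\]
for all $t\ge k+\big(1+\overline S\ln(k+1)\big)(nd/\varepsilon)^K$.
\end{corollary}
\begin{proof}
Let $M_j$ be the histogram of the first $k$ signals of agent $j$. It takes at most $(k+1)^{\overline S}$ values, and the histograms are sufficient for $\ts$.
\end{proof}

If every two states are distinguished by some agent, the entropy on the right tends to zero as $k\to\infty$. Martingale convergence then gives $\mu_{it}(\ts)\to1$ almost surely, which is learning in the sense of \cite{salhab,source}. The corollary says more. However weak the signals are, the network reaches the accuracy that pooled data give at time $k$, up to $\varepsilon$, by time $k+O(\ln k)$.

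\subsection{Interactive protocols on an arbitrary network}

We now follow a fictitious observer who sees the whole history $h_t$. Lemma~\ref{lem:beta} is no longer available, because this observer may know more than the agents do. The next lemma replaces it, at a price that depends on her lead $I(\ts;h_t\mid G_{jt})$ over each agent's view.

\begin{lemma}\label{lem:lead}
For $t\ge k$, let $\zeta_t:=I(c_t;\Pi\mid\ts,h_t)+\sum_jI(c_{jt};\ts\mid G_{jt})$. Then $\sum_{t\ge k}\zeta_t\le C+nd$, and for all $A>0$ and $L>1$,
\[
I(\ts;\Pi\mid h_t)\le(4+2A)\Big[\frac4{L-1}\sum_jI(\ts;h_t\mid G_{jt})+32e^L\zeta_t\Big]+2me^{-A}.
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:budget} and from $I(c_{jt};\ts\mid G_{jt})\le I(\ts;G_{j,t+1})-I(\ts;G_{jt})$.

Let $\nu_j:=\Prob(\ts=\cdot\mid G_{jt})$. This is also the law of $c_{jt}$ given $G_{jt}$. Take $B:=4e^L$. If $p(\theta')>Br_j(\theta'|\theta)$, then one of the following holds:
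\[
\text{(a)}\ \ p(\theta')>e^L\nu_j(\theta');\qquad
\text{(b)}\ \ p(\theta')\le e^L\nu_j(\theta')\ \text{ and }\ r_j(\theta'|\theta)<\nu_j(\theta')/4 .
\]
The function $\ln(p/\nu_j)-1+\nu_j/p$ is nonnegative, has $p$-mean $\KL(p\|\nu_j)$, and exceeds $L-1$ under (a). Averaged over $h_t$, the probability of (a) is thus at most $I(\ts;h_t\mid G_{jt})/(L-1)$.

Under (b), $p(\theta')\le4e^L\big(\sqrt{\nu_j(\theta')}-\sqrt{r_j(\theta'|\theta)}\big)^2$. So, given $\theta$, the probability of (b) is at most $4e^L\KL(r_j(\cdot|\theta)\|\nu_j)$ by \eqref{eq:div}. By Lemma~\ref{lem:product}(i), $r_j(\cdot|\theta)$ is the law of $c_{jt}$ given $\ts=\theta$ and $G_{jt}$. The averaged probability of (b) is therefore at most $4e^LI(c_{jt};\ts\mid G_{jt})$. Summing over $j$ and applying Lemma~\ref{lem:round}, we see that $\E\Delta(h_t)$ is at most the expression in square brackets.

It remains to pass from $\Delta$ to information. Let $\overline P:=\sum_\theta p(\theta)P_\theta$, so that $P_\theta\le\overline P/p(\theta)$. We use \eqref{eq:reverse}, the bound $\ln(1/p(\theta))\le A+e^{-A}/p(\theta)$, and the facts that $\hel^2$ is convex and at most one:
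\[
I_h(\ts;\Pi)\le\sum_\theta p(\theta)\Big(4+2\ln\frac1{p(\theta)}\Big)\hel^2(P_\theta,\overline P)\le(4+2A)\Delta(h)+2me^{-A}.
\]
Averaging over $h_t$ completes the proof.
\end{proof}

The history is itself a record, so the agents catch up with whatever the observer knew some time ago. The observer can thus keep a large lead only by continuing to learn, and there is a bounded amount to learn. This gives our last result.

\begin{theorem}\label{thm:network}
Let the agents follow \eqref{eq:rule} on a strongly connected network. Let $\Pi$ be any protocol of cost $C$ on the first $k$ signals, and let $\varepsilon\in(0,1)$. Then every agent $i$ satisfies
\[
I(\ts;F_{it})\ge I(\ts;\Pi)-\varepsilon
\]
for all
\[
t\ \ge\ (k+C)\,\exp\Big(K\sqrt{n\ln(m/\varepsilon)}\ \ln^2(nd/\varepsilon)\Big).
\]
For fixed $n$ and $\varepsilon$, this threshold is $(k+C)\,m^{o(1)}$.
\end{theorem}
\begin{proof}
Set
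\[
A:=\ln\frac{16m}\varepsilon,\quad\Lambda:=4+2A,\quad\varrho:=\sqrt{4n\Lambda},\quad L:=1+\varrho,\quad\varepsilon':=\frac\varepsilon{16\varrho}.
\]
By Lemma~\ref{lem:product}(iii), $h_s$ is a record of size $ns\ln m$ at time $s$, with views $G_{js}$. Lemma~\ref{lem:catchup} gives a positive integer $\Gamma\le(nd/\varepsilon')^{O(1)}$ such that
\begin{equation}\label{eq:catch}
I(\ts;G_{jt})\ge I(\ts;h_s)-\varepsilon'\qquad\text{for all }j,\ s\ge1,\text{ and }t\ge\Gamma s .
\end{equation}
Let $U(s):=I(\ts;\Pi)-I(\ts;h_s)$. This function is nonincreasing, and $U(s)\le I(\ts;\Pi\mid h_s)\le d$. Put
\[
s_0:=\max\big\{k,\ \lceil512\,\Lambda e^L(C+nd)/\varepsilon\rceil\big\}.
\]

Fix $s\ge s_0$. By the first claim of Lemma~\ref{lem:lead}, some $t$ with $\Gamma s\le t<2\Gamma s$ has $\zeta_t\le(C+nd)/s_0$, and hence $32\Lambda e^L\zeta_t\le\varepsilon/16$. At this time, \eqref{eq:catch} gives
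\[
I(\ts;h_t\mid G_{jt})=I(\ts;h_t)-I(\ts;G_{jt})\le U(s)-U(2\Gamma s)+\varepsilon' .
\]
Since $4n\Lambda/(L-1)=\varrho$ and $2me^{-A}=\varepsilon/8$, Lemma~\ref{lem:lead} yields
\[
U(2\Gamma s)\le U(t)\le\varrho\,\big(U(s)-U(2\Gamma s)\big)+\frac\varepsilon4 .
\]
Equivalently,
\[
U(2\Gamma s)-\frac\varepsilon4\le\frac\varrho{1+\varrho}\Big(U(s)-\frac\varepsilon4\Big).
\]
Iterating $r:=\lceil(1+\varrho)\ln(4d/\varepsilon)\rceil$ times from $s_0$ gives $U((2\Gamma)^rs_0)\le\varepsilon/2$. By \eqref{eq:catch},
\[
I(\ts;F_{it})\ge I(\ts;\Pi)-\frac\varepsilon2-\varepsilon'\ge I(\ts;\Pi)-\varepsilon
\qquad\text{for all }t\ge\Gamma(2\Gamma)^rs_0 .
\]
Finally, $\varrho=O(\sqrt{n\ln(m/\varepsilon)})$, $\ln(2\Gamma)=O(\ln(nd/\varepsilon))$, $r=O(\varrho\ln(nd/\varepsilon))$, and $s_0\le(k+C)\exp(O(\varrho+\ln(nd/\varepsilon)))$. These estimates give the stated threshold.
\end{proof}

\begin{remark}
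Since $1-x\le-\ln x$, we have $\Prob(c_{it}\ne\ts)\le H(\ts\mid F_{it})$. So whenever the benchmark in Theorem~\ref{thm:fusion} or~\ref{thm:network} leaves entropy at most $\varepsilon$, each agent announces the true state with probability at least $1-2\varepsilon$. These two theorems compare mutual information, whereas Theorem~\ref{thm:public} compares all decision problems. We have not proved that the stronger comparison holds on every network, or that the overhead in Theorem~\ref{thm:network} can be made polynomial in $n$ and $\ln m$ without relaying.
\end{remark}

\end{document}
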